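\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Recovering Jointly Sparse Signals via a Polynomial Inverse Uncertainty Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonzero signal of length $n$ with $k_1$ nonzero samples and $k_2$ nonzero Fourier coefficients satisfies $K=k_1k_2/n\geq 1$, with equality only for Dirac combs. We prove that when $n$ is a prime power, for instance $n=2^d$, every such signal is a linear combination of at most $(2K)^C$ orthogonal Dirac combs with a common spacing. Here $C$ is an absolute constant, and nothing is assumed about supports or amplitudes. As a result, all these signals can be recovered from $O((2K)^C\log n)$ Gaussian measurements, stably and in polynomial time, by $\ell_1$ minimization or by a greedy algorithm in a third basis. For $n=2^d$ and $k_1,k_2$ of order $\sqrt n$ this is $O(\log n)$ measurements, whereas Joint Basis Pursuit needs $\Omega(\sqrt n)$. For prime power lengths, this answers a question of Oymak and Hassibi. The proof uses the arithmetic of the twiddle factors of the fast Fourier transform.
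\end{abstract}

\begin{IEEEkeywords}
compressed sensing, uncertainty principle, Dirac comb, Zak transform, cyclotomic fields
\end{IEEEkeywords}

\section{Introduction}
Suppose $x\in\Cb^n$ has $k_1$ nonzero entries, its discrete Fourier transform (DFT) $\D x$ has $k_2$ nonzero entries, and we observe $\A x\in\Cb^m$. To use both kinds of sparsity, Oymak and Hassibi \cite{OH} proposed Joint Basis Pursuit,
\[
\min_z\ \|z\|_1+\lambda\|\D z\|_1\quad\text{s.t.}\quad \A z=\A x. \tag{JBP}
\]
For periodic supports of comparable sizes, they proved that $O(\max\{k_1,k_2\}\log\log n)$ Gaussian measurements suffice. Their simulations indicated that even a single Dirac comb with $k_1=k_2=\sqrt n$ takes on the order of $\sqrt n$ measurements, and they asked whether a greedy algorithm could do better.

A signal known to be a comb is easy to find, since there are few combs. The difficulty is to handle all jointly sparse signals, and this raises two questions.
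\begin{itemize}
\item What does a signal look like if it is sparse in both time and frequency?
\item Can every such signal be recovered efficiently from far fewer than $\min\{k_1,k_2\}$ Gaussian measurements?
\end{itemize}

\noindent{\bf Background:} Combining norms gives little gain for many simultaneously structured models \cite{OJFEH,KSJ}. For sparse low rank matrices, this barrier can be avoided with specially designed measurements \cite{BR}. Here we keep the Gaussian measurements of \cite{OH}.

On the first question, Donoho and Stark \cite{DS} proved that $k_1k_2\geq n$, with equality exactly for shifted and modulated Dirac combs. Tao \cite{Tao} and Meshulam \cite{Mes} sharpened the inequality, and further extremal cases are classified in \cite{BG,BL}. For $\{0,1\}$-valued signals, the idempotent theorem of Green and Sanders \cite{GS} gives a decomposition into cosets, with a bound far from polynomial in $k_1k_2/n$. Measures on the line with uniformly discrete support and spectrum are finite sums of combs \cite{LO}; see \cite{BST} for other groups. In contrast, approximately sparse signals need not resemble combs at all \cite{BLM}.

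\noindent{\bf Contributions:} For prime power $n$, we show that every signal is a combination of $(2K)^C$ combs from a single orthonormal basis, where $K=k_1k_2/n$ (Theorem \ref{main}). To our knowledge, no bound polynomial in $K$ was known. Standard sparse recovery in that basis then answers the second question when $K$ is at most a small power of $n$ (Theorem \ref{rec}). When the prime is large compared with $K$, the bound improves to $2K$, which is optimal up to the factor $2$.

The proof measures a signal by the dimension of the span of its values over a cyclotomic field. It borrows the rescaling idea of Barthe \cite{Bar} and Forster \cite{For}, which we apply to Galois conjugates. Counting over the cosets of a subgroup, as in Lemma \ref{coset}(a), follows \cite{Mes}.

\section{Problem Setup}
A signal of length $q$ is a function $f:\Zb_q\to\Cb$, which we also view as a periodic function on $\Zb$. Let $W_q=e^{-2\pi i/q}$ and $\hat f(\xi)=\sum_{t\in\Zb_q} f(t)W_q^{t\xi}$. The \emph{spectrum} of $f$ is $\supp\hat f$, and $\|f\|_0=|\supp f|$. The signal $x\neq0$ has length $n$, support $S_1$ and spectrum $S_2$. We write
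\[
\D x=n^{-1/2}\hat x,\qquad k_i=|S_i|,\qquad K=k_1k_2/n.
\]
The letter $p$ denotes a prime, and $1$ counts as a power of $p$.

\noindent{\bf Remark:} The appendix contains the proofs of Lemma \ref{dim}, Theorem \ref{rec} and Lemma \ref{jbp}.

\subsection{Zak Bases}
Fix a factorization $n=ab$. For integers $0\leq\alpha<b$ and $0\leq\beta<a$, define the \emph{row} $f_\alpha$, of length $a$, and the \emph{column} $g_\beta$, of length $b$, by
\begin{equation}\label{rowcol}
f_\alpha(j)=x(\alpha+bj),\qquad g_\beta(\alpha)=W_n^{\alpha\beta}\hat f_\alpha(\beta).
\end{equation}
The numbers $W_n^{\alpha\beta}$ are the twiddle factors. Expanding the definitions gives the Cooley--Tukey identity
\begin{equation}\label{ct}
\hat g_\beta(l)=\hat x(\beta+al).
\end{equation}
The \emph{Zak transform} $(\Z_a x)(\alpha,\beta)=a^{-1/2}\hat f_\alpha(\beta)$ is unitary, with $\Z_1=\mathbf I$ and $\Z_n=\D$. Its basis vectors are complex exponentials restricted to one residue class modulo $b$. We call them \emph{combs with $a$ teeth}.

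By (\ref{rowcol}) and (\ref{ct}), the nonzero rows and columns are indexed by $\Rc=S_1\bmod b$ and $\Cc=S_2\bmod a$. Hence
\begin{equation}\label{box}
\supp(\Z_a x)\subseteq\Rc\times\Cc .
\end{equation}

\subsection{Ranks over Cyclotomic Fields}
Let $\rk_c(f)$ be the dimension, over $\Qb(W_c)$, of the span of the values of $f$. Part (a) of the next lemma contains the uncertainty principle $\|f\|_0\|\hat f\|_0\geq q$ for $f\neq0$.

\begin{lem}\label{dim}
Let $f$ be a signal of length $q$.
\begin{itemize}
\item[(a)] Both $\rk_q(f)$ and $\rk_q(\hat f)$ are at most $\|f\|_0\|\hat f\|_0/q$.
\item[(b)] Some signal with values in $\Qb(W_q)$ has the same support and the same spectrum as $f$.
\end{itemize}
\end{lem}

Now let $q$ and $c$ be powers of $p$. A \emph{$c$-coset} is a coset of the subgroup of $\Zb_q$ of order $\min\{c,q\}$. For $f$ of length $q$ we use three quantities:
\begin{itemize}
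\item $\delta(f)=\|f\|_0/q$ is the density of the support.
\item $\delta_c(f)$ is the fraction of residue classes modulo $c$ that meet the support. It is nonincreasing in $c$ and equals $\delta(f)$ for $c\geq q$.
\item $N_c(f)$ is the number of $c$-cosets that meet the spectrum. In particular $N_1(f)=\|\hat f\|_0$.
\end{itemize}
If $c$ divides $q$, subsampling by $c$ reduces frequencies modulo $q/c$. So, for every $t$,
\begin{equation}\label{alias}
\text{the signal } j\mapsto f(t+cj), \text{ of length } q/c, \text{ has at most } N_c(f) \text{ frequencies.}
\end{equation}

\begin{lem}\label{coset}
For $f\neq0$ and $c$ as above, the following hold.
\begin{itemize}
\item[(a)] $\delta_c(f)\leq\delta(f)N_c(f)$.
\item[(b)] Every $c$-coset that meets the spectrum contains at least $1/\delta_c(f)$ of its points. Hence $N_c(f)\leq\delta_c(f)\|\hat f\|_0$.
\item[(c)] $\rk_c(\hat f)\leq\delta_c(f)\|\hat f\|_0$.
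\end{itemize}
\end{lem}
\begin{proof}
Increasing $c$ beyond $q$ changes only the rank, which cannot grow. So assume $c\mid q$. By (\ref{alias}) and the uncertainty principle, each of the $c\,\delta_c(f)$ occupied classes holds at least $q/(cN_c(f))$ points of the support. This proves (a).

Let $J=\{\xi+(q/c)l:l\in\Zb_c\}$ be a $c$-coset. As a function of $l$, the restriction $\hat f|_J$ is the DFT of the length $c$ signal
\[
r\mapsto\sum_{t\equiv r\ (\mathrm{mod}\ c)}f(t)W_q^{t\xi},
\]
which has at most $c\,\delta_c(f)$ nonzero entries. Lemma \ref{dim}(a) gives $\rk_c(\hat f|_J)\leq\delta_c(f)\,|J\cap\supp\hat f|$. The left side is at least $1$ if $J$ meets the spectrum, which gives (b). Summing over $J$ gives (c).
\end{proof}

\section{Main Results}
\begin{defn}
A divisor $a$ of $n$ is \emph{balanced} for $x$ if $n/(2k_2)\leq a\leq 2k_1$.
\end{defn}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $n=p^d$ and $0\neq x\in\Cb^n$. Then $n$ has a balanced divisor. For every balanced divisor $a$, with $b=n/a$,
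\begin{equation}\label{mainbound}
\|\Z_a x\|_0\ \leq\ |S_1\bmod b|\cdot|S_2\bmod a|\ \leq\ (2K)^C .
\end{equation}
If $p\geq4(2K)^C$, the last bound can be replaced by $2K$.
\end{thm}

The theorem suggests the following decoder. Its inputs are a sparsity level $s$, a noise level $\eta$, and $y=\A x+e$ with $\|e\|_2\leq\eta$.
\begin{enumerate}
\item For each divisor $a$ of $n$, solve $\min_z\|\Z_a z\|_1$ subject to $\|\A z-y\|_2\leq\eta$.
\item Keep the $s$ largest coefficients of the solution in the basis $\Z_a$, and call the result $x_a$.
\item Output the candidate $x^\sharp=x_a$ with the smallest residual $\|\A x_a-y\|_2$.
\end{enumerate}
In the \emph{greedy version}, $x_a$ is instead obtained from $T$ iterations of CoSaMP \cite{NT} with matrix $\A\Z_a^*$ and sparsity $s$.

\begin{thm}\label{rec}
There are absolute constants $C_1,C_2,c_*>0$ with the following property. Let $n=p^d\geq2$, $\kappa\geq1$ and $s=\lfloor(2\kappa)^C\rfloor$. Let $\A\in\Cb^{m\times n}$ have i.i.d. centered complex Gaussian entries of variance $1/m$, where
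\[
m\geq C_1\,s\log n .
\]
With probability at least $1-2e^{-c_*m}$, the following hold simultaneously for all $x$ with $k_1k_2\leq\kappa n$, all $\eta\geq0$ and all $\|e\|_2\leq\eta$.
\begin{itemize}
\item The decoder satisfies $\|x^\sharp-x\|_2\leq C_2\eta$. In particular, it is exact without noise.
\item The greedy version satisfies $\|x^\sharp-x\|_2\leq C_2(2^{-T}\|x\|_2+\eta)$.
\end{itemize}
If $p\geq4(2\kappa)^C$, the same holds with $s=\lfloor2\kappa\rfloor$.
\end{thm}

\noindent{\bf Remark:} We have not optimized the exponent, and our proof only gives $C<10^{12}$. The decoder does not depend on this value. For any $n$ and $s$, it recovers every signal that is $s$-sparse in some Zak basis from $C_1s\log n$ measurements.

\subsection{Signals with Periodic Supports}
The signals of \cite{OH} are those for which $S_1$ is a union of classes modulo $b$ and $S_2$ is a union of classes modulo $a$, where $n=ab$. For them $|\Rc||\Cc|=K$. By (\ref{box}), $O(K\log n)$ measurements suffice, whatever $n$ is. Under the hypothesis $\min\{k_1,k_2\}\leq n/\log n$ of \cite{OH}, this is $O(\max\{k_1,k_2\})$, and for a Dirac comb it is $O(\log n)$.

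Theorem \ref{main} says that at prime power lengths such periodicity is automatic, up to a polynomial loss. The sets $S_1$ and $S_2$ always lie inside periodic sets of this kind whose sizes have product at most $(2K)^Cn$.

\subsection{Converse Results}
The combs indexed by a fixed $r_1\times r_2$ box span a space of dimension $r_1r_2$, and all its nonzero members have $K\leq r_1r_2$. So the exponent $C$ cannot be below $1$, and no decoder can recover all these signals from fewer than $r_1r_2$ measurements. JBP needs many more, for every choice of measurements. The next lemma adapts an argument of \cite{OJFEH}.

\begin{lem}\label{jbp}
Let $n=ab$ and $\A\in\Cb^{m\times n}$. Suppose that every comb $x$ with $a$ teeth is a minimizer of (JBP) for some $\lambda\geq0$. Then $m\geq\min\{a,b\}$.
\end{lem}

Theorem \ref{main} requires exact sparsity. The discrete Gaussian of \cite{BLM} equals its own DFT and has $99\%$ of its energy on $O(\sqrt n)$ samples. Yet, after normalization, its absolute values sum to $O(n^{-1/4})$ over any residue class modulo $b\geq\sqrt n$. By Fourier invariance, all its coefficients in all Zak bases are then $O(n^{-1/4})$. A proof must therefore distinguish zero entries from very small ones, which is why we work with ranks.

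\section{Proof of Theorem \ref{main}}
Suppose there are many nonzero rows and columns. Then most rows are sparse, and are themselves close to equality in the uncertainty principle. If the spectrum of such a row lies in few $c$-cosets, Lemma \ref{coset} shows that its transform has small rank over $\Qb(W_c)$. If most columns have small rank too, we show that the twiddle factors force the spectrum into few cosets of a much smaller subgroup. Repeating this down to the trivial subgroup gives a contradiction.

Sections \ref{secA} and \ref{secB} provide one step of this descent. Section \ref{secC} provides a starting point from which a bounded number of steps suffices.

\subsection{Construction of an Inner Product}\label{secA}
We first build a geometry in which multiplication by a typical root of unity makes given low dimensional subspaces nearly orthogonal.

\begin{lem}\label{scale}
Let $p\leq c\leq n$ be powers of $p$, and let $\ell=n/c$. Let $\{F_\beta\}$ be finitely many $\Qb(W_c)$-subspaces of $\Qb(W_n)$ whose dimensions sum to $\sigma$. There are an injective $\Qb(W_c)$-linear map $\Phi:\Qb(W_n)\to\Cb^\ell$ and a unitary matrix $\Delta$ such that
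\[
\Delta^\ell=\mathbf I,\qquad \Phi(W_ny)=W_n\Delta\Phi(y),
\]
and the orthogonal projections $\Pi_\beta$ onto the complex spans of the sets $\Phi(F_\beta)$ satisfy
\begin{equation}\label{flat}
\sum_{\beta,\beta'}\sum_{j=0}^{\ell-1}\|\Pi_{\beta'}\Delta^j\Pi_\beta\|_F^2\leq2\sigma^2 .
\end{equation}
\end{lem}
\begin{proof}
Since $p\mid c$, the Galois group of $\Qb(W_n)$ over $\Qb(W_c)$ consists of the $\ell$ maps
\[
\tau_v:W_n\mapsto W_n^{1+cv}=W_nW_\ell^v,\qquad 0\leq v<\ell .
\]
For $t\in\mathbb R^\ell$, set $\Phi(y)=(e^{t_v/2}\tau_v(y))_v$ and $\Delta=\operatorname{diag}(W_\ell^v)$. Everything except (\ref{flat}) holds for every $t$. To choose $t$, discard the zero subspaces and assume $\sigma>0$.

Let $y_1,\dots,y_r$ be a basis of $F_\beta$, and let $G_\beta$ be the $\ell\times r$ matrix $(\tau_v(y_i))$. It has rank $r$, because the $y_i$ extend to a basis of the field extension, whose discriminant is nonzero. Define
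\[
\psi(t)=\sum_\beta\log\det\big(G_\beta^*\operatorname{diag}(e^{t_v})G_\beta\big)-\frac\sigma\ell\sum_vt_v .
\]
We claim that $\psi$ is bounded below. Fix $\beta$ and a set $X$ of $r$ automorphisms whose minor in $G_\beta$ is nonzero. For each automorphism $\tau$, the minor on $\tau X$ is a conjugate of this minor up to sign, so it is also nonzero. By the Cauchy--Binet formula, for every $\tau$,
\[
\log\det\big(G_\beta^*\operatorname{diag}(e^{t_v})G_\beta\big)\geq \sum_{v:\ \tau_v\in\tau X}t_v-\gamma_\beta,
\]
where $\gamma_\beta$ depends on neither $t$ nor $\tau$. The average of the right side over $\tau$ is $\frac r\ell\sum_vt_v-\gamma_\beta$. Summing over $\beta$ proves the claim.

A smooth function that is bounded below has points with arbitrarily small gradient: minimize $\psi(t)+\theta\|t\|_2^2$ and let $\theta\downarrow0$. With $\Pi=\sum_\beta\Pi_\beta$, differentiation gives $\partial\psi/\partial t_v=\Pi_{vv}-\sigma/\ell$. So we can choose $t$ with $\Pi_{vv}\leq2\sigma/\ell$ for all $v$. Averaging $\Delta^j\Pi\Delta^{-j}$ over $j$ leaves only the diagonal of $\Pi$. Hence the left side of (\ref{flat}) equals
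\[
\sum_{j=0}^{\ell-1}\tr(\Pi\Delta^j\Pi\Delta^{-j})=\ell\sum_v\Pi_{vv}^2\leq2\sigma\tr\Pi=2\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Analysis of the Twiddle Factors}\label{secB}
The next lemma says that if the columns have small rank, then in most rows, frequencies from different cosets contribute independent values.

\begin{lem}\label{key}
Let $x$ be any signal of length $n=ab=p^d$ with values in $\Qb(W_n)$. Let $q<c$ be powers of $p$, and let $B$ be a set of columns with $\sum_{\beta\in B}\rk_c(g_\beta)\leq\sigma$. There are numbers $\varepsilon_\alpha\geq0$ with
\begin{equation}\label{errsum}
\sum_{\alpha=0}^{b-1}\varepsilon_\alpha\leq2\sigma^2\,\frac{c}{pq}
\end{equation}
such that, for every row $\alpha$ and every probability distribution $\nu$ on $B\cap\supp\hat f_\alpha$,
\begin{equation}\label{keyineq}
\frac1{\rk_c(\hat f_\alpha)}\leq\max_J\nu(J)+\varepsilon_\alpha\max_\beta\nu(\beta)^2 .
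\end{equation}
Here $J$ ranges over the $q$-cosets of $\Zb_a$.
\end{lem}
\begin{proof}
If $q\geq a$, there is only one $q$-coset and we take $\varepsilon_\alpha=0$. So let $q<a$. If $c>n$, replace $c$ by $n$, which changes none of the ranks.

Apply Lemma \ref{scale} to the spans $F_\beta$ of the values of $g_\beta$, for $\beta\in B$. Write $\beta\not\sim\beta'$ if $\beta,\beta'\in B$ lie in different $q$-cosets, and set
\[
\varepsilon_\alpha=\sum_{\beta\not\sim\beta'}\|\Pi_{\beta'}\Delta^{\alpha(\beta'-\beta)}\Pi_\beta\|_F^2 .
\]
For such a pair, the order $o$ of $\beta'-\beta$ in $\Zb_a$ is at least $pq$, and $\beta'-\beta$ is $a/o$ times an integer prime to $p$. Suppose $\alpha\neq\alpha'$ give the same exponent modulo $\ell=ab/c$. Then $\ell$ divides $(\alpha-\alpha')a/o$, so $|\alpha-\alpha'|\geq bo/c\geq bpq/c$. Each exponent modulo $\ell$ therefore arises from at most $c/(pq)$ values of $\alpha\in[0,b)$. Now (\ref{errsum}) follows from (\ref{flat}).

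Fix $\alpha$ and $\nu$. For $\beta\in B\cap\supp\hat f_\alpha$, let $u_\beta$ be $\Phi(\hat f_\alpha(\beta))$ scaled to unit length. By (\ref{rowcol}), $u_\beta$ lies in the range of $\Delta^{-\alpha\beta}\Pi_\beta$. Therefore
\[
|\langle u_\beta,u_{\beta'}\rangle|\leq\|\Pi_{\beta'}\Delta^{\alpha(\beta'-\beta)}\Pi_\beta\|_F .
\]
The positive semidefinite matrix $H=\sum_\beta\nu(\beta)u_\beta u_\beta^*$ has trace $1$. Its rank is at most $\rk_c(\hat f_\alpha)$, since $\Phi$ is $\Qb(W_c)$-linear. Hence
\[
\frac1{\rk_c(\hat f_\alpha)}\leq\|H\|_F^2=\sum_{\beta,\beta'}\nu(\beta)\nu(\beta')|\langle u_\beta,u_{\beta'}\rangle|^2 .
\]
Pairs in a common $q$-coset contribute at most $\max_J\nu(J)$. The other pairs contribute at most $\varepsilon_\alpha\max_\beta\nu(\beta)^2$.
\end{proof}

\subsection{Analysis of Signals with Few Frequencies}\label{secC}
We next show that the support of a signal with $M$ frequencies fills at least a fraction $\frac12M^{-1/10}$ of a periodic set, whose period is polynomial in $\max\{M,p\}$. Known results on linear equations in roots of unity \cite{Eve} describe such supports exactly, but their bounds are worse than exponential in $M$.

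\begin{lem}\label{few}
Let $C_0=3\cdot110^2$. Let $f\neq0$ be a signal whose length is a power of $p$. Suppose $\|\hat f\|_0\leq M\leq p^u$ for an integer $u\geq1$, and let $c=p^{C_0u}$. Then
\[
\delta_c(f)\leq2M^{1/10}\delta(f)\qquad\text{and}\qquad N_c(f)\leq2M^{11/10}\delta(f).
\]
\end{lem}
\begin{proof}
The second bound follows from the first by Lemma \ref{coset}(b). Let $f$ have length $p^{d'}$. By Lemma \ref{dim}(b), we may assume its values lie in $\Qb(W_{p^{d'}})$. Put $\mu_j=\delta_{p^j}(f)$, so that $\mu_j\geq\delta(f)\geq1/M$. We claim that for every integer $w\geq110$,
\begin{equation}\label{step}
\mu_{4uw^2}\geq(1-w2^{3-w})\,M^{-1/w}\,\mu_{3uw^2}.
\end{equation}
If $3uw^2\geq d'$, both densities equal $\delta(f)$ and the claim is clear. Otherwise let $q=p^{uw}$. For $0\leq l\leq w$, call the residue classes modulo $q^{2w+l}$ the \emph{classes of level $l$}. Each is a row of $f$ for the factorization with $b=q^{2w+l}$. A class is \emph{occupied} if it meets the support, and its \emph{measure} is its density in $\Zb$. The occupied classes of level $w$ have total measure $\mu_{3uw^2}$.

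\smallskip\noindent{\bf Step 1: Most classes are regular.}
Fix $l<w$ and $b=q^{2w+l}$. By Lemma \ref{dim}(a) and (\ref{ct}), the columns of $f$ satisfy
\[
\sum_\beta\rk_b(g_\beta)\leq\sum_\beta\|\hat g_\beta\|_0\leq M.
\]
Apply Lemma \ref{key} to $f$ and all its columns, with $b$ in the role of $c$. This gives $\sum_\alpha\varepsilon_\alpha\leq M^2b/q$. Call the class $\alpha$ \emph{regular} if $\varepsilon_\alpha\leq1$. Over all levels $l<w$, the irregular classes have total measure at most
\begin{equation}\label{irr}
wM^2/q\ \leq\ wM^3q^{-1}\mu_{3uw^2}\ \leq\ w2^{3-w}\mu_{3uw^2}.
\end{equation}
Let $\alpha$ be regular and occupied, and let $N=N_q(f_\alpha)$. Take $\nu$ uniform on $N$ frequencies of $f_\alpha$ from distinct $q$-cosets. Then (\ref{keyineq}) gives $\rk_b(\hat f_\alpha)\geq N^2/(N+1)>N-1$, so this rank is at least $N$. By Lemma \ref{coset}(c),
\begin{equation}\label{rho}
\delta_b(f_\alpha)\geq\rho(\alpha),\qquad\text{where}\quad\rho(\alpha)=N_q(f_\alpha)/\|\hat f_\alpha\|_0 .
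\end{equation}
The left side is the fraction of classes modulo $b^2$ inside $\alpha$ that are occupied. Since $b\leq q^{4w}\leq b^2$, at least a fraction $\rho(\alpha)$ of the classes modulo $q^{4w}$ inside $\alpha$ are occupied.

\smallskip\noindent{\bf Step 2: Choosing the level.}
Define $\rho$ by the formula in (\ref{rho}) for all occupied classes of level $l<w$. Take an occupied class of level $w$. Let $\alpha_l$ be the class of level $l$ that contains it, and let $M_l$ be the number of frequencies of that row. By (\ref{alias}), $M_0\leq M$ and $M_{l+1}\leq\rho(\alpha_l)M_l$. Since $M_w\geq1$, some $l<w$ has $\rho(\alpha_l)\geq M^{-1/w}$.

Among the occupied classes of levels $l<w$ with $\rho\geq M^{-1/w}$, keep those that are maximal under inclusion. They are disjoint and cover all occupied classes of level $w$. By (\ref{irr}), the regular ones among them have total measure at least $(1-w2^{3-w})\mu_{3uw^2}$. Applying Step 1 to each of these proves (\ref{step}).

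\smallskip\noindent{\bf Step 3: Iteration.}
Let $w_0=110$ and $w_{i+1}=\lceil1.1w_i\rceil$. Then
\[
3w_{i+1}^2\leq4w_i^2,\qquad \sum_i\frac1{w_i}\leq\frac1{10},\qquad \sum_iw_i2^{3-w_i}\leq\frac12 .
\]
The first inequality gives $\mu_{3uw_{i+1}^2}\geq\mu_{4uw_i^2}$, so the bounds (\ref{step}) can be chained. Since $\mu_j=\delta(f)$ for large $j$, we obtain $\delta(f)\geq\frac12M^{-1/10}\mu_{C_0u}$.
\end{proof}

\subsection{The Descent}
\begin{lem}\label{descent}
There is an absolute constant $C$ with the following property. Let $x\neq0$ have length $n=ab=p^d$, and suppose $k_1\leq2\kappa a$ and $k_2\leq2\kappa b$ for some $\kappa\geq1$. Then $|\Rc||\Cc|\leq(2\kappa)^C$.
\end{lem}
\begin{proof}
By Lemma \ref{dim}(b), we may assume $x$ has values in $\Qb(W_n)$. Set
\[
R=\max\{|\Rc|,|\Cc|\},\qquad I=2C_0,\qquad\Lambda_i=(8\kappa)^{I+1-i},\qquad\Lambda=\Lambda_0 .
\]
We will derive a contradiction from
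\begin{equation}\label{large}
R^{1/5}\geq(4\Lambda)^{3I+6}.
\end{equation}
As $4\Lambda\leq(2\kappa)^{3(I+2)}$, this proves the lemma with $C=90(I+2)^2$.

Let $P$ be the least power of $p$ with $P\geq\sqrt R$. Then $P\geq p$ and $P/p<\sqrt R$. For $0\leq i\leq I$, put
\[
c_i=P^{I-i},\qquad L_i=(4\Lambda)^{i+1}R^{1/10}.
\]
Call a row $\alpha\in\Rc$ \emph{$i$-good} if
\[
\delta(f_\alpha)\leq\Lambda_i/R\qquad\text{and}\qquad N_{c_i}(f_\alpha)\leq L_i .
\]
By (\ref{box}), $\|\hat f_\alpha\|_0\leq R$. So Lemma \ref{coset}(a) and (c) show that an $i$-good row has
\begin{equation}\label{goodrank}
\rk_{c_i}(\hat f_\alpha)\leq\Lambda L_i .
\end{equation}

To treat the columns, consider $x'=\overline{\hat x}$ with the roles of $a$ and $b$ exchanged. It has support $S_2$ and spectrum $S_1$, so it satisfies the same hypotheses. By (\ref{rowcol}) and (\ref{ct}), its rows $f'_\beta$ and columns $g'_\alpha$ obey
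\[
\widehat{f'_\beta}=b\,\overline{g_\beta},\qquad g'_\alpha=b\,\overline{\hat f_\alpha}.
\]
Call $\beta\in\Cc$ $i$-good if it is an $i$-good row of $x'$. Conjugation preserves ranks, so such a column has $\rk_{c_i}(g_\beta)\leq\Lambda L_i$. Every argument about rows now applies to columns as well.

\smallskip\noindent{\bf Claim:} \emph{For $0\leq i\leq I$, at most $4\kappa R/\Lambda_i$ elements of $\Rc$, and at most as many elements of $\Cc$, fail to be $i$-good.}

\smallskip
Since $\sum_\alpha\delta(f_\alpha)=k_1/a\leq2\kappa$, for every $i$ we have
\begin{equation}\label{markov}
\#\{\alpha:\delta(f_\alpha)>\Lambda_i/R\}\leq2\kappa R/\Lambda_i .
\end{equation}
For $i=0$, apply Lemma \ref{few} with $M=R$ and $p^u=P^2$ to each remaining nonzero row. It gives $N_{c_0}(f_\alpha)\leq2\Lambda R^{1/10}\leq L_0$. This proves the claim for $i=0$.

Assume the claim for some $i<I$. Apply Lemma \ref{key} with $c=c_i$, $q=c_{i+1}$, $B$ the set of $i$-good columns, and $\sigma=R\Lambda L_i$. Since $c/(pq)=P/p<\sqrt R$,
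\begin{equation}\label{eps}
\sum_\alpha\varepsilon_\alpha\leq2R^{5/2}\Lambda^2L_i^2 .
\end{equation}
Discard the following rows from $\Rc$:
\begin{itemize}
\item those that are not $i$-good, at most $4\kappa R/\Lambda_i=R/(2\Lambda_{i+1})$ in number;
\item those with $\delta(f_\alpha)>\Lambda_{i+1}/R$, at most $2\kappa R/\Lambda_{i+1}$ by (\ref{markov});
\item those with $\varepsilon_\alpha>4R^{3/2}\Lambda^3L_i^2$, at most $R/(2\Lambda)$ by (\ref{eps}).
\end{itemize}
In total at most $4\kappa R/\Lambda_{i+1}$ rows are discarded. We show that every remaining row $\alpha$ is $(i+1)$-good.

Let $N=N_{c_{i+1}}(f_\alpha)$. Choose one of the $N$ cosets that meet the spectrum of $f_\alpha$ uniformly at random. Then choose a uniform point of the spectrum in that coset. By Lemma \ref{coset}(b) and (a), each point has probability at most
\[
\delta_{c_{i+1}}(f_\alpha)/N\leq\delta(f_\alpha)\leq\Lambda_{i+1}/R .
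\]
At most $R/(2\Lambda_{i+1})$ elements of $\Cc$ lie outside $B$, so the chosen point lies in $B$ with probability at least $1/2$. Let $\nu$ be its distribution conditioned on this event. Then $\nu(J)\leq2/N$ for every $c_{i+1}$-coset $J$, and $\nu(\beta)\leq2\Lambda/R$ for every $\beta$. From (\ref{keyineq}) and (\ref{goodrank}),
\[
\frac1{\Lambda L_i}\leq\frac2N+\frac{16\Lambda^5L_i^2}{\sqrt R}.
\]
By (\ref{large}), $32\Lambda^6L_i^3\leq(4\Lambda)^{3I+6}R^{3/10}\leq\sqrt R$. So the last term is at most $1/(2\Lambda L_i)$, and $N\leq4\Lambda L_i=L_{i+1}$. The same argument for $x'$ handles the columns, and the claim follows.

\smallskip
By symmetry, assume $R=|\Rc|$. For $i=I$ the claim allows at most $R/2$ exceptions, so some row $\alpha$ is $I$-good. Since $c_I=1$, the uncertainty principle and (\ref{large}) give
\[
1\leq\delta(f_\alpha)N_1(f_\alpha)\leq\Lambda L_I/R\leq(4\Lambda)^{I+2}R^{-9/10}<1,
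\]
a contradiction.
\end{proof}

\subsection{Choice of the Basis}
We use Meshulam's inequality \cite{Mes}. If $f$ has length $q$, and $d_1<d_2$ are consecutive divisors of $q$ with $d_1\leq\|f\|_0\leq d_2$, then
\begin{equation}\label{mes}
\|\hat f\|_0\geq\frac{q}{d_1d_2}\,(d_1+d_2-\|f\|_0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
The case $n=1$ is trivial. Otherwise choose consecutive divisors $d_1<d_2$ of $n$ with $d_1\leq k_1\leq d_2$. If $k_1\geq d_2/2$, then $d_2$ is balanced, because $d_2\geq k_1\geq n/k_2$. If $k_1<d_2/2$, then (\ref{mes}) gives $k_2\geq n/(2d_1)$, so $d_1$ is balanced.

For any balanced $a$ we have $k_1\leq2Ka$ and $k_2\leq2Kb$. So (\ref{mainbound}) follows from (\ref{box}) and Lemma \ref{descent} with $\kappa=K$.

Finally, suppose $p\geq4(2K)^C$. Every nonzero row then has at most $|\Cc|\leq p/4$ frequencies. If $a>1$, apply (\ref{mes}) to $\hat f_\alpha$ with $d_1=1$ and $d_2=p$. This gives $\|f_\alpha\|_0\geq3a/4$, which also holds if $a=1$. Hence $k_1\geq\frac34a|\Rc|$, and symmetrically $k_2\geq\frac34b|\Cc|$. Multiplying gives $|\Rc||\Cc|\leq\frac{16}9K<2K$.
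\end{proof}

\section{Extension to Other Lengths}
The results persist, with a polynomial loss in $r$, when $n=rp^d$. The $r$ signals $j\mapsto x(t+rj)$, $0\leq t<r$, have length $p^d$, at most $k_1$ nonzero entries and at most $k_2$ frequencies. Choose $a\mid p^d$ balanced for a nonzero one among them. Then Lemma \ref{descent} applies to all the nonzero ones with $\kappa=rK$. The rows of these $r$ signals are the rows of $x$, so
\[
\|\Z_a x\|_0\leq r(2rK)^C .
\]

Some hypothesis on $n$ is necessary for sparsity in a single Zak basis. Let $n=p_1p_2$ with primes $p_1<p_2<2p_1$, and let $x$ be the sum of the indicators of the two proper nontrivial subgroups of $\Zb_n$. Then $k_1=k_2=p_1+p_2-1$ and $K<5$. However, $\|\Z_ax\|_0>\sqrt n$ for all four divisors $a$.

Two questions remain open here. The first is whether (\ref{mainbound}) holds with $O(K)$ on the right for small primes such as $p=2$. The second is whether, for arbitrary $n$, a polynomial number of combs suffices when different spacings may be mixed.

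\section{Appendix}
\subsection{Proof of Lemma \ref{dim}}
\begin{proof}
Let $P_1$ be the orthogonal projection onto the signals supported in $\supp f$. Let $P_2$ be the orthogonal projection onto the signals with spectrum in $\supp\hat f$. Let $V$ be the intersection of their ranges. The matrix $P_1P_2P_1$ is positive semidefinite and acts as the identity on $V$. This gives the standard trace bound
\[
r:=\dim V\leq\tr(P_1P_2)=\|f\|_0\|\hat f\|_0/q .
\]
The space $V$ is defined by linear equations over $\Qb(W_q)$, so it has a basis $v_1,\dots,v_r$ with entries in that field. Write $f=\sum_iz_iv_i$. All values of $f$ and $\hat f$ lie in the $\Qb(W_q)$-span of $z_1,\dots,z_r$, which proves (a).

Since $f\in V$, the members of $V$ with a smaller support or spectrum than $f$ form a finite union of proper subspaces. Such a union cannot contain every rational combination of the $v_i$, which proves (b).
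\end{proof}

\subsection{Proof of Theorem \ref{rec}}
\begin{proof}
We use two known facts. Suppose a matrix preserves the squared norms of all $4s$-sparse vectors up to a factor $1\pm0.1$. Suppose also that an $s$-sparse vector $z$ is observed through it with noise of norm at most $\eta$. Then $\ell_1$ minimization with noise bound $\eta$ has error $O(\eta)$ \cite[Ch.~6]{FR}. Moreover, $T$ iterations of CoSaMP return an $s$-sparse vector with error $2^{-T}\|z\|_2+O(\eta)$ \cite{NT}.

The Zak bases together contain at most $n^2$ combs. So at most $n^{8s}$ subspaces are spanned by lists of $4s$ combs. For one such subspace, and $m$ at least a large multiple of $s$, the bounds
\begin{equation}\label{rip}
0.9\|v\|_2^2\leq\|\A v\|_2^2\leq1.1\|v\|_2^2
\end{equation}
hold for all its members with probability at least $1-2e^{-2c_*m}$, where $c_*>0$ is absolute \cite{Ver}. For $C_1$ large, a union bound gives (\ref{rip}) for all combinations of $4s$ combs, with probability at least $1-2e^{-c_*m}$. Assume this event. The two facts then apply to every matrix $\A\Z_a^*$.

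By Theorem \ref{main}, $\Z_ax$ is $s$-sparse for some divisor $a$. This is the only place where $n$ must be a prime power. Let $E=\eta$ for the $\ell_1$ decoder, and $E=2^{-T}\|x\|_2+\eta$ for the greedy version. Keeping the $s$ largest coefficients at most doubles the distance to an $s$-sparse vector. So in both versions $\|x_a-x\|_2=O(E)$, and (\ref{rip}) gives $\|\A x_a-y\|_2=O(E)$.

The residual of $x^\sharp$ is no larger, so $\|\A(x^\sharp-x)\|_2=O(E)$. The difference $x^\sharp-x$ is a combination of at most $2s$ combs. Hence (\ref{rip}) gives $\|x^\sharp-x\|_2=O(E)$.
\end{proof}

\subsection{Proof of Lemma \ref{jbp}}
\begin{proof}
Let $Q$ be the orthogonal projection onto the range of $\A^*$, and let $x$ be a unit norm comb with $a$ teeth. Then $\|x\|_1=\sqrt a$ and $\|\D x\|_1=\sqrt b$. Since $\A Qx=\A x$, the point $Qx$ is feasible for (JBP). Optimality of $x$ gives
\[
\sqrt a+\lambda\sqrt b\leq\|Qx\|_1+\lambda\|\D Qx\|_1\leq(1+\lambda)\sqrt n\,\|Qx\|_2 .
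\]
Hence $\|Qx\|_2^2\geq\min\{a,b\}/n$. Summing over the $n$ orthonormal combs gives $m\geq\tr Q\geq\min\{a,b\}$.
\end{proof}

\end{document}
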